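# On the Stability of Graph Convolutional Networks at Every Step of an Edge Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for graph convolutional networks compare a graph with its rewired version. A network is rewired one swap at a time, however, and the graphs met on the way can be far from both ends. We ask whether stability at the end can always be turned into stability throughout, and prove that it can. Any two graphs with the same degrees are joined by double edge swaps along which the normalised augmented adjacency matrix stays within $100\rho$ of the straight segment between the two ends, where $\rho$ is the largest Euclidean norm of a row of their difference. This quantity depends only on the degrees around the changed edges. The bound is optimal for every pair of graphs, up to a constant factor and the weight of one changed edge. The sequence is less than twice as long as a shortest one and can be found in polynomial time. Consequently, operator norm stability guarantees extend to all intermediate graphs at the cost of a universal constant, and any two Ramanujan graphs of the same order and degree $d$ are joined through graphs whose nontrivial eigenvalues are $O(\sqrt d)$.

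## I. Introduction

Graph convolutional neural networks (GCNNs) are often deployed on graphs that change. One basic kind of change is the double edge swap, which replaces two edges by two others and keeps every degree. It describes, for instance, the reconfiguration of a communication network whose nodes have a fixed number of ports [1]. Kenlay, Thanou and Dong [2] showed that the effect of such rewiring on a GCNN is controlled by $\|\mathbf E\|_2$, where $\mathbf E=\mathbf\Delta_p-\mathbf\Delta$ is the change in the normalised augmented adjacency matrix. They bounded this norm by the largest Manhattan norm of a row of $\mathbf E$, which can be read off from the degrees and the number of swaps at each node.

The matrix $\mathbf E$ records only where the rewiring ends, but a model that stays in service also sees every graph in between. A small value of $\|\mathbf E\|_2$ may be due to cancellation among many swaps, and this cancellation need not be present halfway. We give an example in which the final error tends to zero while the intermediate error exceeds one, even though the swaps are as few as possible and are spread evenly over the nodes. This leads to our question: *if the result of a rewiring is close to the original graph, can it be reached through graphs that are all close?*

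We show that it can, for every degree sequence. The swaps can be chosen so that the $i$th graph satisfies

$$\big\|\mathbf\Delta_i-\big((1-t_i)\mathbf\Delta+t_i\mathbf\Delta_p\big)\big\|_2\le 100\max_u\|\mathbf E_u\|_2$$

for times $t_i$ that increase from $0$ to $1$, where $\mathbf E_u$ is the row of node $u$. We also prove a matching lower bound for each pair of graphs. The cost of the best route is thus given by the Euclidean counterpart of the row norm used in [2]. Since a row norm is at most the operator norm, the error never exceeds $101\|\mathbf E\|_2$, whatever the size of the graph. The main ingredient is a spectral bisection of the changed edges that preserves degrees exactly. We apply the result to polynomial filters, to two GCNN architectures and to the spectral gap.

## II. Related work

The stability of filters and GCNNs has been studied under additive perturbations [3], relative perturbations [4] and random input signals [5]. Structural bounds were given for rewiring in [2] and for more general edits in [6]. Puravankara and Veetil [7] bound the perturbation accumulated along a sequence of swaps through the number of swaps per node, as in [2]. Such bounds ignore cancellation, and none of these works optimises over the route.

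Swaps connect all graphs with given degrees [8], the length of a shortest sequence has been characterised [9], and connectivity can be maintained on the way [10]. Random swaps turn a regular graph into an expander [11], though not into a prescribed one, and specially constructed expanders can be grown node by node [12]. We know of no earlier result that gives optimal spectral control of a route between two prescribed graphs.

The closest technical work concerns matrix discrepancy. Bilu and Linial [13] asked for edge signings of small spectral norm. Signings of the optimal order follow from the work of Marcus, Spielman and Srivastava [14], and can now be found in polynomial time [15]–[17]. Degree constraints have been added in two ways. Lau, Wang and Zhou [18] and Peng et al. [19] impose them exactly, but obtain fractional colourings or reweighted graphs. Akbas and Sra [20, App. A.4.4] and Ercan [21, Cor. 7.8] obtain true signings, but allow a bounded error in the degrees. Swaps require an unweighted graph and zero degree error together. Lemma 2 below provides both, with no logarithmic loss.

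Several ideas in our proofs are borrowed. Resolvent barriers come from [22], and the variance term in ours is suggested by Lehner's formula [23]. The trace argument for finding a direction follows [18], [24], and discarding the constraints of nearly finished nodes follows Beck and Fiala [25]. We round sorted prefixes in the manner of Shmoys and Tardos [26]. Lemma 3 is a form of the canonical path construction for the swap Markov chain [27].

## III. Problem formulation

All graphs are simple and undirected, on a fixed labelled set $\mathcal V$ of $n$ nodes. Fix $\gamma\ge0$, and exclude isolated nodes if $\gamma=0$. For a graph with adjacency matrix $\mathbf A$ and degrees $d_u$, put

$$w_u=(d_u+\gamma)^{-1/2},\qquad \mathbf W=\operatorname{diag}(w_u),\qquad \mathbf\Delta=\mathbf W(\mathbf A+\gamma\mathbf I)\mathbf W .$$

The *weight* of a pair $uv$ of distinct nodes is $w_uw_v$. We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We often use that the operator norm of a symmetric matrix is at most its largest absolute row sum.

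Let $\mathcal G\ne\mathcal G_p$ have the same degree at every node. Let $\mathcal C$ be the set of pairs that are edges in exactly one of them. It consists of $m$ deleted and $m$ added edges. The matrix $\mathbf E=\mathbf\Delta_p-\mathbf\Delta$ has entries $\pm w_uw_v$ on $\mathcal C$ and zeros elsewhere. Define

$$\mu=\max_{u,v}|\mathbf E_{uv}|,\qquad \rho=\max_u\|\mathbf E_u\|_2,\qquad\text{so that}\qquad \mu\le\rho\le\|\mathbf E\|_2. \tag{1}$$

For a node $u$ that meets $\mathcal C$, let $r_u$ be the number of edges it loses, and let $\delta_u$ be the least $d_v$ with $uv\in\mathcal C$. Then

$$\rho^2=\max_u\frac1{d_u+\gamma}\sum_{v:\,uv\in\mathcal C}\frac1{d_v+\gamma}\le\max_u\frac{2r_u}{(d_u+\gamma)(\delta_u+\gamma)}. \tag{2}$$

The resulting bound on $\rho$ grows like $\sqrt{r_u}$, whereas the rewiring bound of [2] is linear in the number of swaps at $u$.

A *swap* takes four distinct nodes for which $uv,u'v'$ are edges and $uu',vv'$ are not, deletes the first two pairs and adds the other two. It is *strict* if $uv'$ and $vu'$ are also non-edges, as required in [2]. Strict swaps do not connect all graphs with given degrees, so we first use ordinary swaps and return to strict ones in Proposition 3.

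A *schedule* is a sequence $\mathcal G=\mathcal G_0,\dots,\mathcal G_T=\mathcal G_p$ in which consecutive graphs differ by a swap. Its *width* is

$$\max_{0\le i\le T}\ \min_{0\le t\le1}\|\mathbf\Delta_i-\mathbf\Delta-t\mathbf E\|_2 .$$

We want to determine the least possible width and to draw the consequences for GCNNs. Sec. IV shows how to divide a perturbation into small pieces in a good order. Sec. V turns the pieces into swaps and proves the main theorem, and Sec. VI applies it.

## IV. Splitting Eulerian graphs

In this section $F$ is the arc set of an oriented simple bipartite graph on $\nu$ nodes, and each arc $e$ has a real weight $b_e\ne0$. Indicator vectors are written $\mathbf 1_a$ or $\mathbf 1_S$. For $x\in\mathbb R^F$ let

$$\mathbf M(x)=\sum_{e=ac\in F}x_eb_e(\mathbf 1_a\mathbf 1_c^\intercal+\mathbf 1_c\mathbf 1_a^\intercal).$$

The vector $x$ is a *circulation* if, at each node, its sums over incoming and outgoing arcs agree. A set $S\subseteq F$ is *Eulerian* if $\mathbf 1_S$ is a circulation. Running times count exact real arithmetic operations, comparisons and square roots. The first two lemmas assume

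$$|b_e|\le\tfrac18\ \text{ for every arc } e,\qquad \sum_{e\ni a}b_e^2\le1\ \text{ for every node } a. \tag{3}$$

We begin with a circulation that takes the values $\pm1$ except on a set of arcs that is sparse everywhere.

**Lemma 1.** *Under (3), one can find in polynomial time $x\in[-1,1]^F$ such that:*

*(i) $x$ is a circulation, and $\sum_{e\ni a}b_e^2x_e=0$ for every node $a$;*

*(ii) $\|\mathbf M(x)\|_2\le8$;*

*(iii) each arc with $|x_e|<1$ is assigned to one of its ends, and no node is assigned more than nine arcs.*

*Proof.* For $e=ac$ let $\mathbf P_e=\mathbf 1_a\mathbf 1_a^\intercal+\mathbf 1_c\mathbf 1_c^\intercal$, and define

$$\mathbf Q(x)=8\mathbf I-\mathbf M(x)-2\sum_{e}b_e^2(1-x_e^2)\mathbf P_e .$$

We update a point $x\in[-1,1]^F$ and a node set $U$, starting from $x=0$ and the set of all nodes. Let $\mathbf R$ be the $U\times U$ block of $\mathbf Q(x)^{-1}$, and let $q$ be the least integer with $1.02^q\ge2\nu$. We maintain (i) together with

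$$\mathbf Q(x)\succ0,\qquad \Phi:=\sum_{a\in U}\mathbf R_{aa}^q\le2\nu\,6^{-q}. \tag{4}$$

Initially $\mathbf Q\succeq6\mathbf I$, so $\Phi\le\nu6^{-q}$. Whenever (4) holds, we have

$$\tfrac18\le1/\mathbf Q_{aa}\le\mathbf R_{aa}\le0.17\quad(a\in U),\qquad \|\mathbf R\|_2\le\operatorname{tr}\mathbf R\le\nu. \tag{5}$$

Call an arc *live* if both its ends lie in $U$ and $|x_e|<1$. If some node of $U$ meets at most nine live arcs, we assign those arcs to it and remove it from $U$. This can only decrease $\Phi$. We stop when $U$ is empty. In the remaining case the set $\Lambda$ of live arcs satisfies $|\Lambda|\ge5|U|>0$, and we move $x$ as follows.

*Choice of direction.* For $y\in\mathbb R^\Lambda$, extended by zero, we have $\mathbf Q(x+\tau y)=\mathbf Q(x)-\tau\mathbf N+\tau^2\mathbf S$, where

$$\mathbf N=\sum_{e\in\Lambda}y_e\mathbf N_e,\qquad \mathbf N_e=\mathbf M(\mathbf 1_e)-4b_e^2x_e\mathbf P_e,\qquad \mathbf S=2\sum_{e\in\Lambda}b_e^2y_e^2\mathbf P_e .$$

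These matrices are supported on $U\times U$, and we restrict them to that block. Let $Y$ be the space of vectors $y$ that satisfy the equations in (i) and also $(\mathbf{RNR})_{aa}=0$ for all $a\in U$. There are three linear equations for each node of $U$, so

$$\dim Y\ge|\Lambda|-3|U|\ge0.4|\Lambda|.$$

Put $\mathbf Z=\mathbf R\operatorname{diag}(\mathbf R_{aa}^{q-1})\mathbf R\succ0$, and consider the quadratic forms

$$\alpha(y)=\operatorname{tr}(\mathbf{ZNRN}),\qquad \beta(y)=\operatorname{tr}(\mathbf{ZS})=\sum_{e\in\Lambda}\beta_ey_e^2,$$

where $\beta_e=2b_e^2\operatorname{tr}(\mathbf Z\mathbf P_e)>0$. The form $\alpha$ is positive semidefinite. By (3), $\|\mathbf N_e\|_2\le\frac32|b_e|$, and by (5), $\mathbf P_e\mathbf R\mathbf P_e\preceq0.34\,\mathbf P_e$. Hence

$$\mathbf N_e\mathbf R\mathbf N_e\preceq0.765\,b_e^2\mathbf P_e,\qquad\text{so}\qquad \alpha(\mathbf 1_e)\le0.3825\,\beta_e .$$

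In the coordinates $\sqrt{\beta_e}\,y_e$, the matrix of $\beta$ is the identity and that of $\alpha$ has trace at most $0.3825|\Lambda|$. If $\alpha>\beta$ on $Y\setminus\{0\}$, the latter matrix would have at least $0.4|\Lambda|$ eigenvalues above one, which is impossible. So there is a unit vector $y\in Y$ with $\alpha(y)\le\beta(y)$, and it can be found by completing squares. We choose its sign so that $x^\intercal y\ge0$.

*The step.* Let $h=c_0q^{-2}\nu^{-8}$, where $c_0>0$ is a small absolute constant. Replace $x$ by $x+\tau y$, where $\tau\le h$ is as large as possible subject to staying in the cube. Absolute row sums give $\|\mathbf N\|_2\le\frac32$ and $\|\mathbf S\|_2\le\frac1{32}$.

The matrix $\mathbf R^{-1}$ is the Schur complement of $\mathbf Q$ on $U$, and the other blocks of $\mathbf Q$ do not change. By (5), $\mathbf Q$ therefore stays positive definite, and $\mathbf R$ becomes

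$$(\mathbf R^{-1}-\tau\mathbf N+\tau^2\mathbf S)^{-1}=\mathbf R+\tau\mathbf{RNR}+\tau^2\mathbf R(\mathbf{NRN}-\mathbf S)\mathbf R+O(\nu^4\tau^3).$$

All implied constants are absolute. The linear term has zero diagonal, so each $\mathbf R_{aa}$ is multiplied by $1+\xi_a$ with $\xi_a=O(\nu^3\tau^2)$. Since $q|\xi_a|\le1$, we have $(1+\xi_a)^q\le1+q\xi_a+q^2\xi_a^2$. The new potential is therefore at most

$$\Phi+q\tau^2\big(\alpha(y)-\beta(y)\big)+O(q^2\nu^6\tau^3)\,\Phi\le\Phi\exp\big(O(q^2\nu^6h\tau^2)\big).$$

Each step increases $\|x\|_2^2$ by at least $\tau^2$. The sum of $\tau^2$ over all steps so far is thus at most $|F|\le\nu^2$, and $\Phi$ has grown by a total factor of at most $\exp(O(c_0))\le2$. This maintains (4).

*Termination.* At most $\nu^2/h^2$ steps have $\tau=h$, and every other step fixes a coordinate at $\pm1$ for good. So the process ends in polynomial time. An arc that is fractional at the end was assigned when its first end left $U$, which gives (iii). Finally, $\mathbf Q(x)\succ0$ implies $\mathbf M(x)\prec8\mathbf I$. The graph is bipartite, so the spectrum of $\mathbf M(x)$ is symmetric and (ii) follows. ∎

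The remaining arcs are so sparse that any rounding of them has small spectral cost. We use this freedom to keep the circulation exact.

**Lemma 2.** *If $F$ is Eulerian and (3) holds, one can find in polynomial time a partition of $F$ into Eulerian sets $F',F''$ such that*

$$\big\|\mathbf M(\mathbf 1_{F'}-\tfrac12\mathbf 1_F)\big\|_2\le10,$$

*and within each part the sum of $b_e^2$ at any node is at most $17/32$.*

*Proof.* Take $x$ from Lemma 1. Then $z=(\mathbf 1_F+x)/2$ is a circulation with values in $[0,1]$.

At each non-isolated node, list the incoming arcs $e_1,\dots,e_k$ and the outgoing arcs $e'_1,\dots,e'_k$ in order of decreasing $|b_e|$. Replace the node by a directed path $p_1\to\dots\to p_k\to p'_k\to\dots\to p'_1$, with $e_i$ entering $p_i$ and $e'_i$ leaving $p'_i$. The circulation $z$ extends to this network, and the new arcs carry exactly the prefix sums of the two lists.

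Any circulation can be rounded to an integral one in which each value goes to its floor or ceiling. Indeed, no node meets exactly one fractional arc, so we can repeatedly push flow around a cycle of fractional arcs until one becomes integral. We obtain a circulation $\bar z\in\{0,1\}^F$ that agrees with $z$ wherever $z$ is integral, and whose prefix sums differ from those of $z$ by at most one. Let $F'$ be its support and $F''=F\setminus F'$. Both are Eulerian.

Summation by parts gives $|\sum_ib_{e_i}^2(\bar z-z)_{e_i}|\le b_{e_1}^2\le1/64$, and likewise for the outgoing list. By (i), the sum of $b_e^2$ at a node within either part is therefore within $1/32$ of half the total. This proves the second claim.

Write $\mathbf M(\bar z-z)=\mathbf T+\mathbf T^\intercal$, placing the entry of each fractional arc in the row of the node to which it is assigned. Each row of $\mathbf T$ has at most nine nonzero entries, and each column has Euclidean norm at most one. By the Cauchy–Schwarz inequality,

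$$\|\mathbf Tv\|_2^2\le9\sum_{a,c}\mathbf T_{ac}^2v_c^2\le9\|v\|_2^2 .$$

Hence $\mathbf M(\bar z-\frac12\mathbf 1_F)=\frac12\mathbf M(x)+\mathbf T+\mathbf T^\intercal$ has norm at most $4+3+3$. ∎

Because the row norms shrink, repeated halving produces errors that form a geometric series.

**Proposition 1.** *Let $F$ be Eulerian, with $\sum_{e\ni a}b_e^2\le s^2$ at every node. One can find in polynomial time a partition of $F$ into Eulerian sets $F_1,\dots,F_J$, some possibly empty, such that*

$$\Big\|\mathbf M\Big(\mathbf 1_{F_1\cup\dots\cup F_{j-1}\cup S}-\frac{j-1}J\mathbf 1_F\Big)\Big\|_2\le48s\qquad\text{for all } j \text{ and all } S\subseteq F_j .$$

*Proof.* Put $\theta=\sqrt{17/32}$. We show by induction on $k$ that the statement holds with $J=2^k$ and with $48$ replaced by $\kappa_k$, where $\kappa_0=\sqrt\nu$ and $\kappa_{k+1}=12+\theta\kappa_k$. For $k=0$ it suffices to use the Frobenius norm.

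For the inductive step, scale so that $s=1$. Clip each $b_e$ to the interval $[-\frac18,\frac18]$, and let $\mathbf M'$ be defined by the clipped weights. A weight changes by $(|b_e|-\frac18)_+\le2b_e^2$. Absolute row sums then give

$$\|\mathbf M(x)-\mathbf M'(x)\|_2\le2\qquad\text{for all } x\in[-1,1]^F. \tag{6}$$

Apply Lemma 2 with the clipped weights. Apply the inductive hypothesis to $F'$ and to $F''$, again with the clipped weights and with $s=\theta$. List the parts of $F'$ before those of $F''$.

Let $P$ be a set of the form in the statement for one of the two halves, and let $t=(j-1)/2^k$ be its coefficient there. According as $P$ belongs to the first or the second half, the vector we must consider is

$$\mathbf 1_P-\tfrac t2\mathbf 1_F=(\mathbf 1_P-t\mathbf 1_{F'})+t\,(\mathbf 1_{F'}-\tfrac12\mathbf 1_F)$$

or

$$\mathbf 1_{F'\cup P}-\tfrac{1+t}2\mathbf 1_F=(\mathbf 1_P-t\mathbf 1_{F''})+(1-t)(\mathbf 1_{F'}-\tfrac12\mathbf 1_F).$$

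In both cases its image under $\mathbf M'$ has norm at most $\theta\kappa_k+10$. Adding (6) completes the induction.

Since $12/(1-\theta)<45$, we have $\kappa_k\le45+\theta^k\sqrt\nu\le48$ for some $k=O(\log\nu)$. For this $k$, the number $J$ is polynomial in $\nu$. ∎

## V. Stable rewiring schedules

### A. The order of the swaps matters

We first show that a schedule can be very unstable even when it is shortest and evenly spread.

**Proposition 2.** *Let $\gamma=1$ and $d=4^k$ with $k\ge1$. There are $d$-regular graphs with $\|\mathbf E\|_2=2\sqrt d/(d+1)$ and a shortest schedule between them in which $\|\mathbf\Delta_i-\mathbf\Delta\|_2>1$ for some $i$. All its swaps are strict, and at all times the numbers of swaps performed at any two nodes differ by at most one.*

*Proof.* Let $\mathbf H$ be the $k$th Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. It is symmetric, satisfies $\mathbf H^2=d\mathbf I$, and has row sums $\sqrt d$. Take nodes $a_i^\pm$ and $c_j^\pm$ for $1\le i,j\le d$. Join $a_i^\epsilon$ to $c_j^\eta$ in $\mathcal G$ when $\epsilon\eta=-\mathbf H_{ij}$, and in $\mathcal G_p$ when $\epsilon\eta=\mathbf H_{ij}$.

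For each $(i,j)$, one strict swap converts the subgraph on $a_i^\pm,c_j^\pm$. These $d^2=m/2$ swaps can be performed in any order, and no schedule is shorter. Let $\mathbf H_P$ retain the entries of $\mathbf H$ whose swaps have been performed. The off-diagonal block of the change in the adjacency matrix is then

$$\mathbf H_P\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

which has norm $2\|\mathbf H_P\|_2$. At the end this is $2\sqrt d$. If the positive entries are treated first, it reaches $d+\sqrt d>d+1$.

The positive and the negative entries each form a regular bipartite graph, so each splits into perfect matchings. Treating one matching at a time gives the last claim. ∎

A random order does not help in general. On a disjoint union of sufficiently many copies of this example, a uniformly random order of the swaps treats all positive entries first in some copy, with probability arbitrarily close to one.

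### B. Carrying out one piece

Relative to a graph $\mathcal H$, call a pair *red* if it is an edge and *blue* otherwise. A set of pairs is *balanced* if each node lies in equally many of its red and blue pairs. *Toggling* a set exchanges its edges and non-edges, and preserves degrees when the set is balanced.

A *circuit* is a cyclic sequence $v_0,\dots,v_{2k-1}$ whose consecutive pairs are distinct and alternate in colour. Nodes may repeat. By matching red with blue pairs at each node, we can split any balanced set into circuits. Call a circuit *reduced* if no node occupies two positions of the same parity.

**Lemma 3.** *A reduced circuit of length $2k$ in which $v_0$ occurs only once can be toggled by $k-1$ swaps. Outside the circuit, each intermediate graph differs from $\mathcal H$ in at most three pairs, all of the form $v_0v_i$.*

*Proof.* Choose the direction so that $v_0v_1$ is red. The *spokes* $s_j=v_0v_{2j-1}$, for $1\le j\le k$, are distinct. The spoke $s_1$ is present in $\mathcal H$ and $s_k$ is absent.

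For $1\le j<k$, let move $j$ delete $s_j$ and $v_{2j}v_{2j+1}$, and add $s_{j+1}$ and $v_{2j-1}v_{2j}$. Its four nodes are distinct. Its two pairs that avoid $v_0$ have the required colours and are touched by no other move. So move $j$, used once, is a valid swap whenever $s_j$ is present and $s_{j+1}$ is absent.

Let $1=j_1<\dots<j_r$ index the spokes present in $\mathcal H$. Put $j_{r+1}=k$ and $I=\{j_1,\dots,j_{r+1}\}$. For $\ell=r,r-1,\dots,1$ in turn, perform moves $j_\ell,j_\ell+1,\dots,j_{\ell+1}-1$. During round $\ell$, the present spokes are indexed by

$$(I\setminus\{j_\ell,j_{\ell+1}\})\cup\{j\},$$

where $j$ advances from $j_\ell$ to $j_{\ell+1}$. Hence every move is valid, and at most three of $s_2,\dots,s_{k-1}$ differ from their state in $\mathcal H$. At the end the present spokes are indexed by $I\setminus\{1\}$, so exactly the circuit has been toggled. ∎

A temporary edge between two nodes of low degree could weigh far more than $\rho$. The next lemma avoids this by centring the spokes at a node of highest degree. Call a pair *light* if its weight is at most $\mu$.

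**Lemma 4.** *A nonempty balanced set $C$ of light pairs can be toggled by at most $|C|/2-1$ swaps, found in polynomial time. Outside $C$, each intermediate graph differs from $\mathcal H$ in at most four pairs, all of them light.*

*Proof.* Split $C$ into circuits, and refine the splitting by two rules.

1. If a circuit is not reduced, cut it into two circuits at two occurrences of a node that have the same parity.
2. Suppose a node occurs twice in a reduced circuit. It divides the circuit into two loops of odd length. The first and last pairs of a loop have the same colour, so reversing one loop gives another circuit, in which the interior positions of that loop have changed parity. If the interiors of the two loops share a node, perform this reversal and apply the first rule.

The number of circuits increases each time, so the process stops. We toggle the resulting circuits one after another, and it suffices to treat one of them, of length $2k$.

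Let $v_0$ minimise $w$ on the circuit. Any other node $v$ of the circuit lies in a pair $vv'$ of it, and $w_{v_0}w_v\le w_{v'}w_v\le\mu$. So all pairs $v_0v$ are light. If $v_0$ occurs once, Lemma 3 finishes the proof.

Otherwise $v_0$ occurs exactly twice, and its two loops have disjoint interiors. Each loop has length at least three, so its interior contains a light pair, and hence a node with $w\le\sqrt\mu$. Choose such nodes $a$ and $c$, one in each interior. Reversing a loop if necessary, we may assume that their chosen positions have opposite parity. The circuit remains reduced because the interiors are disjoint. The pair $ac$ is light and is not in the circuit.

The two stretches of the circuit between $a$ and $c$ have odd length, and each contains $v_0$ exactly once. One begins and ends with red pairs, and the other with blue pairs. Whatever its colour, $ac$ closes one stretch into a reduced circuit, which we toggle by Lemma 3. This changes the colour of $ac$, so it now closes the other stretch into a reduced circuit. We toggle that as well, which restores $ac$.

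The two lengths sum to $2k+2$, so we have used $k-1$ swaps. At any time the temporary pairs are at most three spokes and $ac$. ∎

### C. Optimal schedules

We can now answer the question of the introduction.

**Theorem 1.** *Let $\mathcal G\ne\mathcal G_p$ have the same degree at every node.*

*(a) One can find in deterministic polynomial time a schedule with $T\le m-1$ swaps and times $0=t_0\le\dots\le t_T=1$ such that*

$$\|\mathbf\Delta_i-\mathbf\Delta-t_i\mathbf E\|_2\le100\rho\qquad(0\le i\le T).$$

*In particular, $\|\mathbf\Delta_i-\mathbf\Delta\|_2\le\|\mathbf E\|_2+100\rho\le101\|\mathbf E\|_2$ for all $i$.*

*(b) Every schedule has at least $m/2$ swaps and width at least $\rho/2-\mu$.*

*Proof.* (a) The set $\mathcal C$ is balanced relative to $\mathcal G$. Split it into circuits and traverse each in one direction. Take two copies $u^+,u^-$ of every node. A red pair traversed from $u$ to $v$ becomes the arc $u^+\to v^-$, and a blue one becomes the arc $u^-\to v^+$. Give this arc the weight $b_e=\mathbf E_{uv}$.

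The resulting set $F$ is an Eulerian orientation of a simple bipartite graph, and the sum of $b_e^2$ at each node is at most $\rho^2$. At each copy of a node, the incoming arcs all have one colour and the outgoing arcs have the other. Identifying $F$ with $\mathcal C$, every Eulerian subset is therefore balanced.

For $x\in\mathbb R^{\mathcal C}$, let $\mathbf E(x)$ have entries $x_{uv}\mathbf E_{uv}$ on $\mathcal C$ and zeros elsewhere. If $\mathbf B$ is the $(+,-)$ block of $\mathbf M(x)$, then $\mathbf E(x)=\mathbf B+\mathbf B^\intercal$. Hence

$$\|\mathbf E(x)\|_2\le2\|\mathbf M(x)\|_2. \tag{7}$$

Take $F_1,\dots,F_J$ from Proposition 1 with $s=\rho$, and toggle the nonempty ones in order by Lemma 4. This uses at most $m-1$ swaps. Any graph produced while $F_j$ is being toggled satisfies

$$\mathbf\Delta_i-\mathbf\Delta=\mathbf E(\mathbf 1_{F_1\cup\dots\cup F_{j-1}\cup S})+\mathbf K$$

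for some $S\subseteq F_j$, where $\mathbf K$ accounts for at most four light pairs. Thus $\|\mathbf K\|_2\le4\mu$. With $t_i=(j-1)/J$, Proposition 1 and (7) give

$$\|\mathbf\Delta_i-\mathbf\Delta-t_i\mathbf E\|_2\le96\rho+4\mu\le100\rho .$$

For the two ends we take $t_0=0$ and $t_T=1$. The last claim follows from (1).

(b) A swap deletes two edges, so at least $m/2$ swaps are needed. Let $u$ be a node with $\|\mathbf E_u\|_2=\rho$. Let $\rho^2f_i$ be the sum of $\mathbf E_{uv}^2$ over the pairs $uv\in\mathcal C$ on which $\mathcal G_i$ agrees with $\mathcal G_p$. Then $f_0=0$ and $f_T=1$. A swap changes at most two pairs at $u$, so $|f_{i+1}-f_i|\le2\mu^2/\rho^2$. Hence some $i$ has $|f_i-\frac12|\le\mu^2/\rho^2$.

For this $i$ and every $t$, the squared norm of row $u$ of $\mathbf\Delta_i-\mathbf\Delta-t\mathbf E$ is at least

$$\rho^2\big(f_i(1-t)^2+(1-f_i)t^2\big)\ge\rho^2f_i(1-f_i)\ge\rho^2\min(f_i,1-f_i)^2 .$$

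The width is therefore at least $\rho/2-\mu^2/\rho\ge\rho/2-\mu$. ∎

A term of order $\mu$ is needed in (b), since a schedule with one swap has width zero. Also, the factor $101$ cannot be replaced by one. Two perfect matchings whose union is a hexagon have $\|\mathbf E\|_2=\sqrt3/(1+\gamma)$, while any first swap causes an error of $2/(1+\gamma)$.

### D. Strict swaps

The paths $abcd$ and $acbd$ have the same degrees, but neither admits a strict swap. Some hypothesis is therefore needed for the operation exactly as defined in [2], and a sparsity condition suffices. Write $d_{\min}$ and $d_{\max}$ for the extreme degrees.

**Proposition 3.** *If $\mathcal G$ has more than $6d_{\max}^2$ edges, there is a schedule of fewer than $5m$ strict swaps with width at most $100\rho+2/(d_{\min}+\gamma)$. In particular, for $d$-regular graphs with $n>12d$ the width is at most $102\rho$.*

*Proof.* Consider a swap $uv,u'v'\to uu',vv'$ of the schedule in Theorem 1. For a given edge, at most $2d_{\max}^2$ edges have an end equal or adjacent to one of its ends. We can thus choose edges $ac$ and $a'c'$ of the current graph that are disjoint from and non-adjacent to each other and to $\{u,v,u',v'\}$. Replace the swap by

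$$uv,ac\to ua,vc;\qquad u'v',a'c'\to u'a',v'c';\qquad ua,u'a'\to uu',aa';$$

$$vc,v'c'\to vv',cc';\qquad aa',cc'\to ac,a'c'.$$

Each of these swaps is strict, and together they have the required effect. The graphs after the first two differ from the graph before the original swap in at most two pairs per node. The graphs after the next two differ from the graph after it in at most two pairs per node. Absolute row sums bound the additional error by $2/(d_{\min}+\gamma)$. For regular graphs this equals $2\mu\le2\rho$. ∎

## VI. Stability of GCNN models during rewiring

### A. Filters, SGCN and GCN

We recall Propositions 1–3 of [2]. Let the matrices $\mathbf\Delta$ of two graphs be at operator norm distance $\varepsilon$. Then a polynomial filter $g(\mathbf\Delta)=\sum_k\theta_k\mathbf\Delta^k$ changes by at most $\varepsilon\sum_kk|\theta_k|$ in operator norm.

For the two neural models take $\gamma=1$, and let $\mathbf X\in\mathbb R^{n\times f}$ have unit columns. The logits $\mathbf\Delta^K\mathbf X\mathbf\Theta$ of a simple graph convolutional network (SGCN) change by at most $\sqrt fK\varepsilon\|\mathbf\Theta\|_2$ in Frobenius norm. A graph convolutional network (GCN) has layers $\mathbf X^{(l)}=\sigma(\mathbf\Delta\mathbf X^{(l-1)}\mathbf\Theta^{(l)})$, where $\mathbf X^{(0)}=\mathbf X$, $\mathbf\Theta^{(l)}\in\mathbb R^{f\times f}$ and $\sigma$ is the ReLU. Its output $\mathbf X^{(L)}$ changes by at most $\sqrt fL\varepsilon\prod_l\|\mathbf\Theta^{(l)}\|_2$ in Frobenius norm.

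Applying these bounds to $\mathcal G$ and $\mathcal G_i$ gives the following.

**Corollary 1.** *Put $\varepsilon_*=\|\mathbf E\|_2+100\rho\le101\|\mathbf E\|_2$. At every step of the schedule in Theorem 1, and simultaneously for all models and inputs as above,*

$$\|g(\mathbf\Delta_i)-g(\mathbf\Delta)\|_2\le\varepsilon_*\sum_kk|\theta_k|,$$

$$\|\mathbf\Delta_i^K\mathbf X\mathbf\Theta-\mathbf\Delta^K\mathbf X\mathbf\Theta\|_F\le\sqrt f\,K\varepsilon_*\|\mathbf\Theta\|_2,$$

$$\|\mathbf X_i^{(L)}-\mathbf X^{(L)}\|_F\le\sqrt f\,L\varepsilon_*\prod_{l=1}^L\|\mathbf\Theta^{(l)}\|_2 .$$

The operator norm is the right measure when the model and input are unrestricted. For real $a,c$ we have $|a-c|=|\sigma(a)-\sigma(c)|+|\sigma(-a)-\sigma(-c)|$. So if two graphs are at distance $\varepsilon$, some one-layer GCN with a single unit feature map and weight $\pm1$ changes by at least $\varepsilon/2$.

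In the example of Proposition 2, such a network therefore changes by more than $1/2$ along the bad schedule. Along the schedule of Theorem 1, all such networks change by $O(d^{-1/2})$. The rewiring bound of [2] gives only $2d/(d+1)$ for this pair.

### B. The spectral gap

Closeness to the segment is also useful when the two ends are far apart. Let $\phi$ be the unit vector proportional to $(\sqrt{d_u+\gamma})_u$. It is an eigenvector with eigenvalue one for every graph with the given degrees. The quantity $\lambda(\mathcal G)=\|\mathbf\Delta-\phi\phi^\intercal\|_2$ is the largest modulus of the remaining eigenvalues, and governs how quickly repeated convolution smooths a signal.

**Corollary 2.** *Along the schedule in Theorem 1,*

$$\lambda(\mathcal G_i)\le\max\{\lambda(\mathcal G),\lambda(\mathcal G_p)\}+100\rho,\qquad\text{where}\qquad \rho\le\sqrt{2/(d_{\min}+\gamma)} .$$

*In particular, any two connected non-bipartite $d$-regular Ramanujan graphs on the same nodes are joined by fewer than $nd/2$ swaps through graphs whose adjacency eigenvalues, other than the top one, have modulus at most $144\sqrt d$.*

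*Proof.* The function $t\mapsto\|\mathbf\Delta+t\mathbf E-\phi\phi^\intercal\|_2$ is convex, so on $[0,1]$ it is at most the larger of its end values. Theorem 1 then gives the first inequality. The bound on $\rho$ follows from (2) and $r_u\le d_u$. For the last claim take $\gamma=0$, and use $m\le nd/2$ and $2\sqrt{d-1}+100\sqrt{2d}\le144\sqrt d$. ∎

## VII. Discussion

We have shown that every degree-preserving change of a graph can be carried out by swaps that follow the straight segment between the two convolution operators. The unavoidable deviation is determined, up to a constant factor and the weight of one changed edge, by the local quantity in (2). Thus a rewiring that is small in operator norm can be performed so that it is small at every step, although shortest, evenly spread and randomly ordered schedules may all fail to do so.

The constant $100$ has not been optimised, and for extensive rewiring Corollary 2 is informative only at large degrees. The best constant that can replace $101$ in Theorem 1 is at least $2/\sqrt3$, and we do not know its value. Corollary 1 extends a guarantee that is uniform over models and inputs. It does not compare the intermediate and final errors of one fixed trained network. It also remains open whether two Ramanujan graphs can always be joined through graphs whose nontrivial eigenvalues are at most $(2+o(1))\sqrt d$ in modulus.

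## References

[1] D. Bienstock and O. Günlük, "A degree sequence problem related to network design," *Networks*, 1994.

[2] H. Kenlay, D. Thanou and X. Dong, "On the stability of graph convolutional neural networks under edge rewiring," arXiv:2010.13747, 2020.

[3] R. Levie, E. Isufi and G. Kutyniok, "On the transferability of spectral graph filters," *SampTA*, 2019.

[4] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2020.

[5] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu and X. Dong, "On the stability of graph convolutional neural networks: a probabilistic perspective," *NeurIPS*, 2025.

[6] H. Kenlay, D. Thanou and X. Dong, "Interpretable stability bounds for spectral graph filters," *ICML*, 2021.

[7] S. Puravankara and V. P. Veetil, "When is degree enough? Bounds on degree-eigenvector misalignment in assortative structured networks," arXiv:2601.00807, 2026.

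[8] D. R. Fulkerson, A. J. Hoffman and M. H. McAndrew, "Some properties of graphs with multiple edges," *Canad. J. Math.*, 1965.

[9] P. L. Erdős, Z. Király and I. Miklós, "On the swap-distances of different realizations of a graphical degree sequence," *Combin. Probab. Comput.*, 2013.

[10] R. Taylor, "Constrained switchings in graphs," *Combinatorial Mathematics VIII*, 1981.

[11] Z. Allen-Zhu, A. Bhaskara, S. Lattanzi, V. Mirrokni and L. Orecchia, "Expanders via local edge flips," *SODA*, 2016.

[12] M. Dinitz, M. Schapira and A. Valadarsky, "Explicit expanding expanders," arXiv:1507.01196, 2015.

[13] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 2006.

[14] A. Marcus, D. Spielman and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[15] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266, 2026.

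[16] T. Kathuria, "A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture," arXiv:2609.18913, 2026.

[17] A. Jadbabaie, A. Saberi and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855, 2026.

[18] L. C. Lau, R. Wang and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," arXiv:2408.06146, 2024.

[19] R. Peng, S. Sachdeva, P. Zhang and Y. Zhao, "Nested effective resistance partitions and Eulerian sparsification," arXiv:2612.03239, 2026.

[20] E. Akbas and S. Sra, "Boolean small-ball inequalities for discrepancy theory," arXiv:2609.20785, 2026.

[21] E. Ercan, "Vector balancing in convex order," arXiv:2609.38228, 2026.

[22] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[23] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

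[24] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," *SODA*, 2023.

[25] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[26] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[27] C. Cooper, M. Dyer and C. Greenhill, "Sampling regular graphs and a peer-to-peer network," *Combin. Probab. Comput.*, 2007.
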